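# Fixed-Topology Block Stacking Is ∃ℝ-Complete: Universality and Limits of Exact Certification for Single-Root Stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support topology of a stack of identical frictionless blocks records the layers and which blocks rest on which. Searches for the maximum overhang, including the framework of Zha, Zhuang, and Chang, branch over such discrete data and then solve a continuous problem. We determine how hard that continuous problem is. In the classical model, with zero stability margin and forces only through contacts of positive length, deciding whether a given single-root topology admits a balanced stack is complete for the existential theory of the reals. The same holds for their closed-contact formulation at zero margin, once the integer variables are fixed and the coordinates are confined to boxes. Both results come from one construction, which makes the solution set of any bounded quadratic system an affine retract of the set of balanced stacks with one topology. In the classical model, it also gives topologies of size polynomial in $k$ that need algebraic numbers of degree $2^k$, that have at least $2^k$ connected components of balanced stacks, or that cannot be balanced although they miss by at most $2^{-2^k}$. The results concern prescribed topologies and do not determine the complexity of the maximum overhang itself.

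**Keywords:** Maximum overhang problem, Support topology, Existential theory of the reals, Universality, Spatial branch-and-bound, Exact verification

## 1 Introduction

The maximum overhang problem asks how far $N$ identical frictionless blocks can reach beyond the edge of a table. The answer has order $N^{1/3}$ [2, 3], but exact values are known for very few $N$. Paterson and Zwick [2] obtained their candidates for $N\le30$ by listing the combinatorially distinct arrangements and optimizing each one numerically.

Zha, Zhuang, and Chang [1] turned this search into a mixed-integer bilinear program for *single-root* stacks, which have one block on the table. Their lower bounds are rational or algebraic stacks verified exactly. Their upper bounds for $5\le N\le16$ rest on a floating-point solver, and their first open problem asks for bounds that can be checked independently.

Two special cases suggest that the difficulty lies in the discrete choices. With the positions fixed, balance is a linear program [2, Theorem 2.2]. With the stack restricted to a loaded spine, the bound becomes convex in logarithmic coordinates [1]. One might therefore hope that every fixed topology can be settled by a short exact computation. We show that fixed topologies already encode arbitrary bounded polynomial systems.

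### 1.1 Related Work

**Complexity of Block Stacking.** Gmeiner and Schulz [4] proved that maximizing the overhang is NP-hard for blocks of different widths and masses, and NP-completeness was then shown for the variant without counterweights [5]. In these results the instance is encoded in the dimensions of the blocks, and the difficulty is to choose their order. Here all blocks are identical and the combinatorial structure is given. We know of no earlier hardness result for identical blocks.

**Universality and the Class $\exists\mathbb R$.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. Universality theorems go back to Mnëv [6], and our reduction starts from the problem ETR-INV of Abrahamsen, Adamaszek, and Miltzow [7]. The closest work in method is the packing framework of Abrahamsen, Miltzow, and Seiferth [8], where closed chains of inequalities force equalities and a product is imposed by two opposite inequalities. We use both ideas. We also cross two values by means of their sum, as in [9], and we use the slabs of Paterson and Zwick [2] to reach a single root.

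### 1.2 Main Contributions and Paper Organization

All statements are for zero stability margin and, unless stated otherwise, for the classical model.

1. **Rigidity from balance:** We construct arrays in which the resting relation and equilibrium fix the positions of the working blocks, except for designated sliders (Lemma 2 and Proposition 3).
2. **Universality:** The solution set of every bounded quadratic system is an affine retract of the set of balanced stacks with a single-root topology of polynomial size (Theorem 7).
3. **Complexity lower bound:** Deciding whether a single-root topology can be balanced is $\exists\mathbb R$-complete. So is deciding whether a branch-and-bound node of the formulation of [1], given by fixed integer variables and coordinate boxes, is feasible. Unless NP = coNP, closures of such nodes have no general certificates of polynomial size (Corollary 8).
4. **Unconditional examples:** Topologies of polynomial size can require exponential algebraic degree or exponentially long fractions, can have exponentially many components, and can be infeasible by a doubly exponentially small amount (Corollary 9).

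Section 2 states the model, Section 3 the mechanical construction, and Section 4 the encoding. Section 5 derives the consequences, and Section 6 concludes. Appendix A contains the proofs omitted from Section 3.

## 2 Problem Formulation

### 2.1 Physical Model and Support Topologies

Block $i$ has unit length, unit weight, center $X_i$, and layer $L_i$. Centers in one layer are at least $1$ apart. As in [2], block $i$ *rests on* block $j$ if $L_i=L_j+1$ and $|X_i-X_j|<1$, and we then say that the two are *in contact*. The table is $(-\infty,0]$.

A stack is *balanced* if every contact, including those with the table, can be given a nonnegative vertical force, acting at a point of the closed overlap interval, such that force and moment balance hold for every block.

A *support topology* $\mathcal T$ specifies the number of blocks in each layer and the resting relation, with the blocks of each layer ordered by position. It is *single-root* if layer $1$ has one block. The *realization space* $\mathcal R(\mathcal T)\subseteq\mathbb R^N$ is the set of center vectors of balanced stacks whose topology is exactly $\mathcal T$.

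The formulation $\mathcal M_0(N,0)$ of [1] has the same equilibrium equations. It permits a force between blocks $i$ and $j$ when a binary variable $T_{i,j}$ equals $1$, which requires adjacent layers and $|X_i-X_j|\le1$. A *node* of $\mathcal M_0(N,0)$ is obtained by fixing all integer variables and confining each $X_i$ to a closed rational interval, possibly a point.

### 2.2 Bounded Quadratic Systems

A *bounded quadratic system* $\Phi$ has variables $x_1,\dots,x_k\in[-1,1]$, product equations $x_ix_j=x_l$ with not necessarily distinct indices, and linear inequalities whose integer coefficients are written in unary. Its solution set is $V(\Phi)$.

It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution in $[1/2,2]$ [7, Theorem 7]. Halving every variable, and adding one variable for each product, turns such an instance into a bounded quadratic system. Hence deciding whether $V(\Phi)\ne\emptyset$ is $\exists\mathbb R$-hard.

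## 3 Structural Results for Rigid Arrays

This section builds a stack in which loads travel down fixed vertical lines and interact only in small cells. We describe it from the top down.

### 3.1 Sign Propagation

A *post* is a block, or a column of blocks with a common center that has contacts with other blocks only at its top and bottom.

**Lemma 1 (Sign Propagation).** *Consider $2h$ posts of a balanced stack, with centers $p_1,\dots,p_{2h}$ satisfying $p_{j+1}-p_j\ge1$. Suppose that:*

*(a) for $1\le i\le h$, posts $2i-1$ and $2i$ rest on a common block and on nothing else;*

*(b) for $1\le i<h$, posts $2i$ and $2i+1$ carry a common block $Z_i$ and nothing else, $Z_i$ rests on nothing else, and the resultant of its weight and load lies strictly between $p_{2i}$ and $p_{2i+1}$;*

*(c) posts $1$ and $2h$ press downward at their centers.*

*Then every post presses downward at its center, $p_{j+1}=p_j+1$ for all $j$, and each common block in (a) and (b) is centered midway between its two posts.*

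*Proof.* Let post $j$ press downward at $p_j+\delta_j$. For an inner post, $\delta_j=0$ if it receives no force from above. Otherwise $\delta_j$ has the sign of the offset of that force from $p_j$.

Two forces on one block are at most $1$ apart, so (a) gives $\delta_{2i}\le\delta_{2i-1}$. Next suppose that $\delta_{2i}\le0$, and consider the forces exerted by $Z_i$.

- If post $2i+1$ receives none, then $\delta_{2i+1}=0$.
- If only post $2i+1$ receives one, it acts at the resultant, so $\delta_{2i+1}<0$ by (b).
- If both posts receive one, the left force acts at or left of $p_{2i}$. The right force then acts at or left of $p_{2i}+1\le p_{2i+1}$, so $\delta_{2i+1}\le0$.

Since $\delta_1=0$, every $\delta_j\le0$. The mirrored argument, starting from $\delta_{2h}=0$, gives $\delta_j\ge0$.

Thus all $\delta_j$ vanish. This excludes the second case and, by symmetry, the first. Every common block therefore contains the centers of both its posts, which proves the remaining claims. ∎

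### 3.2 Cap, Body, and Cells

We specify a topology by drawing a stack and taking its resting relation. The drawing has an even number $K$ of columns. A *column block* is drawn at an integer $c\in\{1,\dots,K\}$, and a *bridge* at a half-integer $c+\frac12$. A layer is *full* if it consists of all $K$ column blocks.

The *cap* has three layers. From the top, these hold *keystones* at $2,4,\dots,K-2$, *pivots* at $\frac12,\frac32,\dots,K-\frac12$, and *beams* at $1,3,\dots,K-1$. For $K=6$ it looks as follows.

```
      [__]    [__]            keystones
[__][__][__][__][__][__]      pivots
  [__]    [__]    [__]        beams
  [__][__][__][__][__][__]    first layer of the body
```

The *body* lies under the cap. It consists of one full layer followed by $m$ *stages* of five layers each, so it has $D=5m+1$ layers. Stage $r$ has the *window*
$$W_r=\{c_0-r,\dots,c_0+q+1+r\},$$
where $c_0$ and $q$ are even, $c_0\ge D+m+2$, and $K\ge c_0+q+m+D+3$. Outside the window, every column has a block in all five layers. The window is divided into consecutive pairs of columns, called *cells*, so the pairing alternates from stage to stage. Each cell has one of five types.

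```
 light      heavy      left test   right test   slider
  [__]       [__]        [__]        [__]        [__]
[__][__]   [__][__]    [__]            [__]     <[__]>
[__][__]   [__][__]    [__][__]    [__][__]    [__][__]
  [__]     [__][__]      [__]        [__]        [__]
[__][__]   [__][__]    [__][__]    [__][__]    [__][__]
```

Single blocks in the middle of a cell are bridges, and all other blocks are column blocks. The third and fifth layers of every stage are full. Cells of the last three types are called *gates*, and the marked bridge is the *sliding block*.

**Lemma 2 (Rigid Frame).** *Let the top $D+3$ layers of a balanced stack have the topology of the cap and body. After a translation, the cap and all column blocks of the body in the columns of $W_m$ are at their drawn positions. In the first layer of the body, the blocks of these columns press downward at their centers, with force $5$ in odd columns and $1$ in even columns.*

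The proof, which applies Lemma 1 to the pivots and carries their spacing downward through pairs that are not in contact, is given in Appendix A.1.

### 3.3 Load Transfer Through a Cell

For a cell on columns $c$ and $c+1$, define its weight $\omega$ and offset $y$ as follows.

| Type | $\omega$ | $y$ |
|---|---|---|
| light | $8$ | $0$ |
| heavy | $9$ | $0$ |
| left test | $7$ | $-1/2$ |
| right test | $7$ | $1/2$ |
| slider | $7$ | center of the sliding block minus center of the top bridge |

**Proposition 3 (Load Transfer).**

*(i) In a stack as in Lemma 2, every cell of a stage $r<m$ receives forces $u,v>0$ at the points $c,c+1$ and delivers the forces*
$$u'=u+\frac\omega2-y,\qquad v'=v+\frac\omega2+y\tag{1}$$
*at the same points. Every gate of such a stage satisfies*
$$|\rho-y|\le\frac12,\qquad\text{where }\rho:=\frac{v-u}{2(u+v+1)}.\tag{2}$$

*(ii) Conversely, place all blocks as drawn, except that each sliding block is displaced by some $y$ with $|y|<\frac12$, and compute the loads by (1). This placement has the drawn topology. If every gate satisfies (2), then the cap and body are in equilibrium with these loads when supported from below. The forces under the last layer act at the column centers, except that those of columns $1$ and $K-1$ have moments $\frac14$ and $-\frac14$ about their centers.*

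The proof, in which the top bridges of each stage force the preceding stage to press at the column centers, is given in Appendix A.2.

Since $|\rho|<\frac12$, condition (2) says $u\ge v$ for a left test and $u\le v$ for a right test. For a slider it is nonlinear.

### 3.4 Reduction to a Single Root

**Lemma 4 (Pedestal).** *Let $g_1,\dots,g_K$ be positive rational forces with integer sum $G\ge6$, acting as described at the end of Proposition 3(ii). In time polynomial in $G$ and the input length, one can construct a single-root stack with rational coordinates whose top layer is full and which is balanced under these forces, with the table edge under the center of its root.*

The proof, which equalizes the loads and then uses the slabs of [2], is given in Appendix A.3.

## 4 Encoding Quadratic Systems

We now use the loads of the columns as the memory of a nondeterministic program. The cell types spell out the program, and the sliding blocks make its choices.

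### 4.1 Registers and Instructions

The *tape* consists of the columns $c_0+1,\dots,c_0+q$, which we renumber $1,\dots,q$. Between stages, write the load of tape column $c$ as $\Lambda+f_c$. The *level* $\Lambda\in\frac12\mathbb Z$ starts at $5$ and will depend only on the cell types. Define the *registers* and the integer $E$ by
$$s_c:=f_1+\dots+f_c\quad(0\le c\le q),\qquad E:=2\Lambda+1.$$

**Lemma 5 (Instruction Set).** *For $1\le c<q$, each of the following instructions is implemented by a bounded number of stages containing exactly one gate.*

*(i) A **test** requires $2s_c\ge s_{c-1}+s_{c+1}$, or the reverse inequality, and changes no register.*

*(ii) A **slide** replaces $s_c$ by $s_c-y$ and changes no other register. It requires $|y|<\frac12$ and $|\rho-y|\le\frac12$, where*
$$\rho=\frac{s_{c-1}+s_{c+1}-2s_c}{2(E+s_{c+1}-s_{c-1})}\tag{3}$$
*and $E$ is taken at the start of the stage containing the gate. The denominator is positive.*

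*Moreover, $O(q)$ stages without gates bring the registers to the initial state $(0,\dots,0,1,1)$.*

*Proof.* Cells are light unless stated otherwise. A stage of light cells raises $\Lambda$ by $4$ and changes no $f_c$, so we can always wait until a desired pair of columns is a cell.

We can add $\frac12$ to a single $f_c$ in two consecutive stages. In the stage where $(c,c+1)$ is a cell, make it and all cells to its right heavy. In the other stage, make $(c-1,c)$ and all cells to its left heavy. Column $c$ gains $9$ and every other tape column gains $8\frac12$, which we add to $\Lambda$. Call this an *increment*. Initially every $f_c$ is $0$ or $-4$, so increments produce the initial state.

By (1), a gate on $(c,c+1)$ changes $(f_c,f_{c+1})$ by $(-\frac12-y,-\frac12+y)$ while $\Lambda$ rises by $4$. For a test, one change is $0$ and the other is $-1$, which two increments undo. For a slider, one increment in each column leaves the change $(-y,y)$. The requirements are (2) with $u=\Lambda+f_c$ and $v=\Lambda+f_{c+1}$, and the denominator in (3) is $2(u+v+1)$. ∎

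Fix an integer $B\ge20$. After initialization, add light stages until $E\ge10B$. Whenever all registers lie in $[-B,B]$, equation (3) then gives
$$|\rho|\le\frac{4B}{2\cdot8B}=\frac14.\tag{4}$$

A *reset* of $s_c$ consists of $8B$ slides. In every balanced stack it changes no other register. If all registers lie in $[-B,B]$, it can take $s_c$ to any value in $[-B,B]$ by equal steps, because these have $|y|\le\frac14$. An *equality test* consists of the two opposite tests.

### 4.2 Copying and Crossing Values

A reset of $s_{c+1}$ followed by an equality test at $c$ performs the *extrapolation* $s_{c+1}\leftarrow2s_c-s_{c-1}$. The mirrored operation is available as well.

We store a value in two adjacent registers with equal contents. The tape holds a list of such *entries*, and all other registers are *spare*. The first entry is the $0$ in $(s_0,s_1)$, and the last is the $1$ in $(s_{q-1},s_q)$. These two are never changed.

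**Lemma 6 (List Operations).** *Suppose that the list never has more than $\ell$ entries and that $q=10\ell$. Each of the following operations is implemented by polynomially many resets and tests, in addition to the slide in (iii):*

*(i) duplicating an entry, or deleting an inner entry;*

*(ii) inserting a new entry, whose value is guessed, between two entries;*

*(iii) applying a test or a slide to three consecutive entries as if they were adjacent registers;*

*(iv) exchanging two adjacent inner entries.*

*Suppose also that the registers start in $[-B,B]$ and that the guessed values and the results of the slides in (iii) lie in $[-B,B]$. Then all resets can be carried out within $[-B,B]$, with targets that are rational linear functions of the entries.*

*Proof.* Extrapolation copies an entry into an adjacent spare register. Hence entries can be moved and duplicated, and before each operation we can gather spare registers where they are needed. An entry is deleted by declaring its registers spare. This proves (i).

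We next turn a single register $s_c=\alpha$ into an entry. Copy the next entry $\beta$ into $(s_{c+4},s_{c+5})$, and proceed in three steps.

1. Reset $s_{c+1},s_{c+2},s_{c+3}$ and apply equality tests at all three. This forces $s_{c+2}=(\alpha+\beta)/2$.
2. Extrapolate from the right to obtain $s_{c+3}=\beta$.
3. Extrapolate from the right to obtain $s_{c+1}=2s_{c+2}-s_{c+3}=\alpha$.

For (ii), reset a spare register and turn it into an entry. For (iii), keep one register of the middle entry and extend the two neighboring entries up to it. Apply the instruction there, and turn that register into an entry again.

For (iv), we pass through the lists
$$(\alpha,\beta)\to(\alpha,\mu,\beta)\to(\alpha,\mu,\mu,\beta)\to(\alpha,\mu,\beta',\alpha',\mu,\beta)\to(\beta',\alpha'),$$
where $\mu,\beta',\alpha'$ are guessed. Equality tests on $(\alpha,\mu,\beta)$, $(\alpha,\mu,\beta')$, and $(\alpha',\mu,\beta)$ force $\mu=(\alpha+\beta)/2$, $\beta'=\beta$, and $\alpha'=\alpha$.

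Every target of a reset above is a guessed value or a fixed rational convex combination of entries, which gives the last assertion. ∎

Copies of any three entries can therefore be brought together. A test on $(\beta,\alpha,\beta)$ verifies $\alpha\ge\beta$. Equality tests on $(\alpha,\mu,\beta)$ and $(0,\mu,\gamma)$, with $\mu$ guessed, verify $\alpha+\beta=\gamma$.

To verify a linear relation with integer coefficients, we evaluate both sides by adding or subtracting one entry at a time, and then compare them. Each partial sum is guessed, verified, and deleted after use. The number of operations is polynomial in the coefficients and the list length, and only a bounded number of extra entries is needed.

### 4.3 The Universality Theorem

**Theorem 7 (Universality).** *From a bounded quadratic system $\Phi$ in $k$ variables, one can compute in polynomial time a single-root support topology $\mathcal T$ with $N$ blocks, an affine map $\pi:\mathbb R^N\to\mathbb R^k$ with integer coefficients, and an affine map $\iota:\mathbb R^k\to\mathbb R^N$ with rational coefficients, such that*
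$$\pi(\mathcal R(\mathcal T))\subseteq V(\Phi),\qquad\iota(V(\Phi))\subseteq\mathcal R(\mathcal T),\qquad\pi(\iota(x))=x\quad(x\in V(\Phi)).$$

*Proof.* Let $B$ be $20$ plus the sum of the absolute values of all coefficients and constants in the linear inequalities of $\Phi$. After initialization, the program takes five steps.

1. Guess $x_1,\dots,x_k$.
2. For each product equation and each sign $\sigma\in\{1,-1\}$, guess $\beta$ and $\gamma$. Apply a slide to a copy of $(0,\beta,\gamma)$, and call the new middle entry $\beta'$. Keep $\beta,\gamma,\beta'$, and note the integer $E$ of this slide.
3. For each slide of Step 2, belonging to the equation $x_ix_j=x_l$, guess $\zeta$ and $\xi$ and verify
$$\begin{gathered}E\zeta=x_i+2,\qquad E\xi=x_l+2x_j,\qquad\gamma=\sigma x_j,\\2\beta=2x_i+4+\sigma(x_j+2\xi),\qquad2\beta'=2\beta+2\zeta-1.\end{gathered}\tag{5}$$
4. Verify the linear inequalities of $\Phi$ and the bounds $-1\le x_i\le1$.
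5. Delete all inner entries and copy $0$ into all spare registers. This restores the initial state.

We append one stage of light cells, so that Proposition 3(i) covers the whole program.

*Size.* If $\Phi$ has $p$ product equations, the list has at most $\ell=k+10p+O(1)$ entries, whatever the integers $E$ are. We may thus fix $B$, $\ell$, and $q$ first. Steps 1 and 2 then determine the integers $E$, which are polynomially bounded, and Step 3 is written afterwards. The number $m$ of stages is polynomial and does not depend on the even numbers $c_0$ and $K$, which we choose last and as small as allowed.

*The products.* For a slide of Step 2, equations (3) and (5) give $y=\beta-\beta'=\frac12-\zeta$ and
$$\frac12-(y-\rho)=\frac{2\zeta(E+\gamma)+\gamma-2\beta}{2(E+\gamma)}=\frac{\sigma(x_ix_j-x_l)}{E(E+\gamma)}.\tag{6}$$

*The topology.* The *intended run* for $x$ makes the guesses dictated by $x$ and (5), and uses equal steps in each reset. By Lemma 6, all its offsets $y$ are rational affine functions of $x$.

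Its final loads do not depend on $x$. Indeed, Step 5 restores the tape, and the other columns meet no gate. Place the pedestal of Lemma 4 for these loads under the body, and let $\mathcal T$ be the topology of the whole drawing. Let $\iota(x)$ be the drawing with the sliding blocks displaced as in the intended run, translated so that the root is centered at $0$.

*From stacks to solutions.* By Proposition 3(i) and Lemma 5, every $X\in\mathcal R(\mathcal T)$ determines a run that meets all requirements. Let $\pi(X)$ be the vector guessed in Step 1. Each of its coordinates is an initial register value minus a sum of offsets $y$, and each offset is a difference of two centers. Thus $\pi$ is affine with integer coefficients, and $\pi(\iota(x))=x$.

The vector $\pi(X)$ passes Step 4. By (2), the left side of (6) is nonnegative for both signs $\sigma$, and $E+\gamma>0$. Hence all product equations hold, and $\pi(X)\in V(\Phi)$.

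*From solutions to stacks.* Let $x\in V(\Phi)$. In the intended run, $0<\zeta\le3/E$, $|\xi|\le3/E$, $|\beta|<4$, and $|\beta'|<5$. All entries and partial sums therefore lie in $[-B,B]$, so all resets are possible, and all tests pass.

A slide of Step 2 has $0<y<\frac12$. It satisfies $y-\rho=\frac12$ by (6) and $\rho-y\le\frac14$ by (4). Proposition 3(ii) and Lemma 4 now give $\iota(x)\in\mathcal R(\mathcal T)$. ∎

## 5 Consequences for Exact Certification

**Corollary 8 (Complexity of Fixed Topologies).** *The following problems are $\exists\mathbb R$-complete:*

*(i) given a single-root support topology $\mathcal T$, decide whether $\mathcal R(\mathcal T)\ne\emptyset$;*

*(ii) given a node of $\mathcal M_0(N,0)$, decide whether it is feasible.*

*Both remain $\exists\mathbb R$-complete if one asks for a stack whose overhang exceeds a given rational cutoff. Unless NP = coNP, none of these problems has certificates for all negative answers that are of polynomial size and checkable in polynomial time.*

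*Proof.* All conditions are polynomial equations and inequalities in the centers, forces, and contact points, so the problems lie in $\exists\mathbb R$. Theorem 7 proves hardness of (i).

For (ii), fix the integer variables according to $\mathcal T$. Confine each sliding block to the closed interval of radius $\frac12$ about its drawn position, and fix all other centers as in $\iota$. For $x\in V(\Phi)$, the stack $\iota(x)$ is feasible for this node.

Conversely, in a feasible point the intervals supply the positions asserted in Lemma 2, and Lemma 1 supplies the forces. The proof of Proposition 3(i) then applies unchanged. The passage from stacks to solutions does not use the strictness of $|y|<\frac12$, so it yields a point of $V(\Phi)$.

Every $\iota(x)$ has positive overhang, so the cutoff $0$ gives the versions with a cutoff. Short certificates for negative answers would imply $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{coNP}$, and hence NP = coNP. ∎

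The next examples need no complexity assumption.

**Corollary 9 (Extremal Topologies).** *There is a constant $C$ such that, for every $k\ge2$ and each property below, some single-root topology with at most $k^C$ blocks has that property.*

*(i) It can be balanced, but the centers of every balanced stack generate a field containing an algebraic number of degree $2^k$. In particular, no balanced stack is rational.*

*(ii) Its realization space has at least $2^k$ connected components.*

*(iii) It has rational balanced stacks, but in each of them the denominators of the centers have at least $2^k$ bits in total.*

*(iv) It cannot be balanced, but some placement with this topology admits nonnegative forces that satisfy every balance equation exactly. All contact points lie in their intervals except one, which is at most $2^{-2^k}$ away.*

*Proof.* Apply Theorem 7 to the following systems, in which $1\le i\le k$.

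For (i), take $2x_0=1$, $x_i^2=x_{i-1}$, and $x_i\ge0$. Then $x_k=2^{-1/2^k}$, which has degree $2^k$ by Eisenstein's criterion.

For (ii), take $x_0=1$ and $x_i^2=x_0$. The continuous map $\pi$ takes the realization space onto a set of $2^k$ points.

For (iii), take $2x_0=1$ and $x_{i-1}^2=x_i$, so that $x_k=\varepsilon:=2^{-2^k}$. Since $\pi$ has integer coefficients, the product of the denominators is divisible by $2^{2^k}$.

For (iv), add $x_k\le0$ to the system of (iii), and use the intended run for the solution of (iii). Only the left test on $(\varepsilon,0,\varepsilon)$ fails. There $v-u=2\varepsilon$, so the top bridge presses at distance $\rho\le\varepsilon$ beyond the right end of the block under it. That block passes on a force with moment $\varepsilon-\frac12<0$ about the middle of the cell, which lies in its contact interval. All other forces are as in Appendix A.2. ∎

**Remark 10 (Other Solution Sets).** Consider a compact set defined by finitely many non-strict polynomial inequalities with integer coefficients. After scaling it into a cube and adding variables for monomials, it becomes some $V(\Phi)$. It is therefore homeomorphic to a retract of a realization space. In particular, for every real algebraic number $\alpha$, some single-root topology can be balanced, but only by centers that generate a field containing $\alpha$.

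## 6 Conclusion

Balance is a linear problem when the positions are fixed, but it is $\exists\mathbb R$-complete when only the resting relation is fixed. Exact rational stacks, like those of [1], do not exist for every topology that can be balanced. Unless NP = coNP, short independently checkable closures do not exist for every node.

These are worst-case statements. Our topologies are large and are not designed to be optimal, so they do not rule out exact certificates for the sizes $N\le16$ studied in [1]. They show that a method with general guarantees must use more than the fact that the topology is fixed, for instance the near-optimality of the stacks it examines.

**Open Problems.**

1. **Layer profiles:** Is it hard to decide whether a balanced stack exists when only the number of blocks in each layer is prescribed?
2. **Positive margins and point contacts:** Our frame relies on blocks that touch at a corner without exchanging force. Does Corollary 8(i) hold with a positive stability margin, or when every point contact may carry force?
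3. **Optimal values:** Given a topology together with one balanced stack, how hard is it to decide whether another stack with that topology has larger overhang?

## Appendix A Technical Proofs

### A.1 Proof of Lemma 2

Apply Lemma 1 to the pivots. The two outer pivots carry nothing, which gives (c). A keystone carries nothing and overlaps two pivots with centers $p$ and $p'\ge p+1$. Its center therefore lies in $(p'-1,p+1)\subseteq(p,p')$, which gives (b).

Hence the cap is a translate of its drawing, and each keystone presses with $\frac12$ at the centers of its two pivots. Every beam except the two outer ones presses with force $4$ at its center. Translate the stack so that the cap is as drawn.

We use the following rule and its mirror image. Suppose that blocks $A$ and $A'$ are in contact, and that $A''$ lies to the right of $A'$ in the same layer and is not in contact with $A$. Then $X_{A''}\ge X_{A'}+1>X_A$, and the absence of contact gives
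$$X_{A''}\ge X_A+1.\tag{7}$$

Write $X_{c,t}$ for the center of the block of column $c$ in layer $t$ of the body, counted from the top. For even $c$ with $2\le c\le K-2$, rule (7) applied to the beams at $c\pm1$ gives $X_{c,1}=c$. Spacing within the layer then gives $X_{c,1}=c$ for all $2\le c\le K-2$. This also proves the claim about the forces.

The columns $c\le D+1$ and $c\ge K-1-D$ meet no window. On the left, (7) gives $X_{c,t}\ge X_{c-1,t-1}+1$. On the right, its mirror image gives $X_{c,t}\le X_{c+1,t-1}-1$. Iterating up to the first layer, we obtain
$$X_{D+1,t}\ge D+1,\qquad X_{K-1-D,t}\le K-1-D\qquad(1\le t\le D).$$
In a full layer, spacing now forces $X_{c,t}=c$ for $D+1\le c\le K-1-D$.

Every other layer of the body is adjacent to a full layer. A column block of such a layer is in contact with exactly one block of that full layer, namely the one in its own column. Rule (7) and its mirror image fix its position whenever $D+2\le c\le K-2-D$, and this range contains $W_m$. ∎

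### A.2 Proof of Proposition 3

For part (i), we show by induction on $r<m$ that after stage $r$ every column of $W_m$ presses at its center. Lemma 2 gives the case $r=0$. Columns of $W_m\setminus W_r$ keep this property through stage $r$, because their blocks are aligned.

Consider a cell of stage $r$. Its top bridge receives positive forces at $c$ and $c+1$, so it is centered at $c+\frac12$. Every other bridge of the cell rests on column blocks at $c$ and $c+1$, so its center lies in $[c,c+1]$. The cell has no contact with neighboring cells or columns of the same stage. Hence the resultant of the weight and load of its lowest bridge lies strictly between $c$ and $c+1$.

Now apply Lemma 1. The inner posts are the columns under the lowest bridges of the cells of stage $r$. The two outer posts are the last blocks of stage $r$ in the two columns of $W_{r+1}\setminus W_r$. The common blocks in condition (a) are the top bridges of stage $r+1$. The lemma shows that all posts press at their centers and that each lowest bridge is centered in its cell. This completes the induction.

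The blocks of a cell are now symmetric about $c+\frac12$, apart from the second block of a gate, whose offset is $y$. Force and moment balance for the whole cell read
$$u'+v'=u+v+\omega,\qquad\tfrac12(v'-u')=\tfrac12(v-u)+y,$$
which is (1). In a gate, the top bridge rests only on the second block and presses at offset $\rho$ from $c+\frac12$. This point lies on the second block, which is (2).

For part (ii), a displacement with $|y|<\frac12$ neither creates nor destroys a contact, and it causes no overlap. In the cap, let the keystones and pivots press at the pivot centers. Each outer beam then carries $1$ at its outer end and $\frac32$ at its inner end, which produces the moments $\pm\frac14$.

In the body, every column block passes its resultant straight down. Every bridge other than a sliding block that rests on two blocks passes its load through its two ends, which are the column centers. The top bridge of a gate presses at offset $\rho$, as (2) permits. A sliding block has its resultant between the offsets $\rho$ and $y$, and passes it to a block that lies under this point.

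All forces in a cell thus act within $[c,c+1]$. They lie on the lowest bridge, which delivers nonnegative forces at its ends. Force and moment balance give (1) as before. ∎

### A.3 Proof of Lemma 4

We begin with $4G$ full layers. Afterwards, every column carries between $4G$ and $5G$.

A *shaft* under two adjacent columns is a sequence of $h\ge3$ single blocks, one per layer. The first and last are centered on the common edge of the columns, and the others are displaced from it by $\theta$, where $|\theta|\le\frac14$.

Suppose that both columns press between their two centers and that their joint resultant is within $\frac14$ of the common edge. The resultant then stays within $\frac14$ of that edge, so it lies on every block of the shaft. The last block passes it through its ends to the two column centers. The total force grows by $h$, and its moment about the common edge grows by $(h-2)\theta$.

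In both uses below, this moment is initially at most $G/2+3\le G$ in absolute value and the total force is at least $8G$, so the assumption on the resultant holds. Column $1$ is used only as a left column, and column $K-1$ is first used as a right column, so both press between the centers. Shafts have no contact with neighboring shafts or columns.

*Equalizing the fractional parts.* Put shafts with $h=4$ under $(2,3),\dots,(K-2,K-1)$, continue columns $1$ and $K$, and add one full layer. By varying $\theta$, each shaft moves any amount in $[-\frac12,\frac12]$ between its two columns.

Let $S_i$ be the resulting total load of columns $2i-1$ and $2i$. The mean $\bar S$ of the $S_i$ does not depend on these choices. Choosing from left to right, we make $S_i-\bar S$ an integer for $i<K/2$. The same then holds for $i=K/2$.

*Equalizing the loads.* Let $\tau_i$ be the moment of the pair $(2i-1,2i)$ about its common edge. Put under it a shaft with
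$$h_i=4G+2+S_i-\min_jS_j,\qquad\theta_i=-\frac{\tau_i}{h_i-2}.$$
Continue each pair with column blocks down to the common depth $h^*=1+\max_ih_i$. Each pair now has moment $0$ and total load $S_i+2h^*-h_i$, which does not depend on $i$. All $K$ columns therefore press at their centers with the same force.

*Reaching one block.* An *$r$-slab* has $2r-3$ layers of alternately $r$ and $r-1$ contiguous blocks, symmetric about one vertical line, and it begins and ends with $r$ blocks. We use the following fact of Paterson and Zwick [2, Section 4]. If $r\ge2$ and every top block of an $r$-slab carries a load $2g\ge0$ with resultant at its center, then the slab is balanced by upward forces $g',2g',\dots,2g',g'$ at the centers of its bottom blocks, where $g'=\frac r{r-1}g+r-1$.

For completeness, we recall their induction. The case $r=2$ is immediate. Take an $(r+1)$-slab with top centers $0,\dots,r$, and put $f=g/r$. Its inner layers contain an $r$-slab spanning $[0,r]$. Each top block presses with $2rf+1$ at its center. From these forces, assign $(r-1)f$ to both ends of every top block of the inner slab. By induction, that slab presses with $e,2e,\dots,2e,e$ at $\frac12,\dots,r-\frac12$, where $e=rf+r-1$.

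The remaining forces pass straight down. They are $2f+1$ at $1,\dots,r-1$, and $(r+1)f+1$ at $0$ and $r$, where they collect the weight of $r-2$ further blocks. Let each inner bottom block take $e$ at both ends. Including its own weight, it presses with $2(r+1)f+2r$, and each outer bottom block presses with $(r+1)f+r$, as required.

The forces $g',2g',\dots,2g',g'$ load both ends of every block in a row of $r-1$ blocks with $g'$. We can therefore place a $K$-slab under the columns, then a $(K-1)$-slab, and so on down to a $2$-slab, and finally one block. That block presses at its center. The pedestal has $O(KG+K^3)$ blocks, all with rational coordinates. ∎
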